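\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,geometry,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\HS}{\mathcal S}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{The Number of Lagged Covariance Operators Needed\\ to Estimate Functional ARMA Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimators for functional ARMA$(p,q)$ processes are usually computed from the empirical covariance operators up to some lag $m$. This article determines how large $m$ must be. We consider uniformly causal and invertible processes with $q\ge1$ whose operators satisfy a source condition, and whose innovations have bounded kurtosis and polynomially decaying, possibly vanishing, eigenvalues. For $p\le q$ and sample size $N$, we find the exponent of the minimax rate as a function of $\lim m\log\log N/\log N$, both for the AR$(\infty)$ operators and for prediction. The rate of the complete sample is attained above an explicit multiple of $\log N/\log\log N$ lags, and it is missed by a power of $N$ below this multiple. For $p>q$ the order is the same, but we only bound the constant. Consequences for Yule-Walker estimates and moving average operators are also given.
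\end{abstract}

\section{Introduction}\label{sec:intro}

Curves that are recorded one after another, such as daily traffic or price profiles, form a functional time series. A basic model for such data in a Hilbert space $\mathcal H$ is the functional \emph{autoregressive moving average} (fARMA) process, see \cite{Bosq} for the theory of linear processes in this setting. The model is commonly fitted in two stages. The sample $X_1,\dots,X_N$ is first condensed into empirical covariance operators up to a lag $m$, often arranged as covariance operators of the Cartesian product space-valued process $X^{[m]}_k=(X_k,\dots,X_{k-m+1})^\top$. The parameters are then recovered from these operators. For an autoregression (fAR) of order $p$, the Yule-Walker equations involve only $p$ lags. When a moving average (fMA) part is present, the usual procedures approximate the process by a long autoregression and let $m$ grow with $N$. This raises the question whether $m$ has to grow for \emph{every} procedure, and if so, how fast.

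\cite{Kuehnert} bounded the estimation errors of lagged covariance operators for all lags, Cartesian powers and sample sizes, with the fAR$(\infty)$ representation of fARMA processes as a main motivation. Particular estimators with a growing number of lags were analyzed by \cite{AueKlepsch}, \cite{Kuenzer} and \cite{KRA}, and minimax prediction for fAR processes by \cite{MasRoche}. For a fixed, identifiable, scalar ARMA process the question is classical. Finitely many sample autocovariances already give the rate $N^{-1/2}$, and further lags only improve the asymptotic variance, see \cite{Walker} and \cite{PF}. For vector ARMA processes, \cite{PaulinElvira} work with a truncation length of order $\log N$. We do not know of an earlier lower bound on the number of lags in the functional case.

This article answers the question in the minimax sense. We consider uniformly causal and invertible fARMA$(p,q)$ processes with $q\ge1$. The innovations have bounded kurtosis, their covariance operator $\Sigma$ has eigenvalues $\lambda_j\le j^{-a}$ with $a>1$, and the model operators are Hilbert-Schmidt multiples of $\Sigma^r$ with $r>0$. For $p\le q$, the critical number of lags is
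\begin{align}\label{eq:threshold}
\mu^*_{p,q}\,\frac{\log N}{\log\log N},\qquad\text{where}\qquad
\mu^*_{p,q}\coloneqq\frac1{1+2ar}\Big(p+q\,\frac{a-1}{1+a+2ar}\Big).
\end{align}
With any larger constant, the fAR$(\infty)$ operators and the best predictor can be estimated at the minimax rate of the complete sample. With any smaller constant, every estimator loses a power of $N$, and we determine this power. For $p>q$ we obtain the same order with two different constants. Hence no fixed Cartesian power is rate-optimal, not even for fMA$(1)$ processes, whose covariance operators vanish beyond lag one. On the other hand, \eqref{eq:threshold} is of smaller order than the $\log N$ lags that a long autoregression needs. The complete-sample rate has the exponent known from kernel regression, see \cite{CDV}, and serves as our benchmark. The new content is the dependence on $m$.

Our estimator uses the constants of the model class, and we make no claim about its computational cost. The lower bound for arbitrary estimators uses processes of finite rank. We also show that \eqref{eq:threshold} remains necessary when $\lambda_j\asymp j^{-a}$, provided that the curves are represented by $\lfloor\sqrt N\rfloor$ basis functions.

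Section \ref{sec:prelim} introduces the model and the estimators under consideration. Section \ref{sec:main} contains the upper and lower bounds, Section \ref{sec:cons} their consequences, and Section \ref{sec:concl} some open points. All results are proved in Appendix \ref{sec:proofs}. Limits refer to $N\to\infty$, and we write $\ell\coloneqq\log N/\log\log N$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basic definitions}

Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space, which is complexified when operators depend on a complex variable $z$. We write $\I$ for the identity, $\|\cdot\|$ for the operator norm, $\|\cdot\|_\HS$ for the Hilbert-Schmidt (H-S) norm, and $x\otimes y\coloneqq\langle x,\cdot\rangle y$. The coefficients of a Laurent series $f=\sum_{h\in\mathbb Z}f_hz^h$ are indicated by subscripts, and $f^*\coloneqq\sum_hf_h^*z^{-h}$. With $\langle h\rangle\coloneqq1+|h|$, we put
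\[
\|f\|_+\coloneqq\sum_h\langle h\rangle^2\|f_h\|,\qquad \|f\|_-\coloneqq\sup_h\,\langle h\rangle^{-2}\|f_h\|_\HS .
\]

An fARMA$(p,q)$ process $\boldsymbol X=(X_k)_{k\in\mathbb Z}$ is a stationary solution of
\[
X_k=\sum_{i=1}^p\alpha_i(X_{k-i})+\varepsilon_k+\sum_{j=1}^q\beta_j(\varepsilon_{k-j}),\qquad k\in\mathbb Z,
\]
where the $\varepsilon_k$ are i.i.d.\ and centered with covariance operator $\Sigma$. Let $A\coloneqq\I-\sum_i\alpha_iz^i$ and $B\coloneqq\I+\sum_j\beta_jz^j$. In the causal and invertible case, the fMA$(\infty)$ and fAR$(\infty)$ operators are defined by
\[
\Phi\coloneqq A^{-1}B=\I+\sum_{k\ge1}\phi_kz^k,\qquad \Pi\coloneqq\Phi^{-1}=\I-\sum_{k\ge1}\psi_kz^k .
\]
The lagged covariance operators $\mathscr C^h_{\boldsymbol X}=\E\,X_0\otimes X_h$ are the coefficients of $F\coloneqq\Phi\Sigma\Phi^*$. An estimator is a measurable, square-summable sequence $(\hat\psi_k)$ of H-S operators. With $\hat\Pi\coloneqq\I-\sum_k\hat\psi_kz^k$, its losses are
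\[
\mathcal R_0\coloneqq\sum_{k\ge1}\|\hat\psi_k-\psi_k\|_\HS^2,\qquad
\mathcal R_1\coloneqq\sum_{h\ge1}\big\|\big((\hat\Pi-\Pi)\Phi\big)_h\Sigma^{1/2}\big\|_\HS^2 .
\]
Here $\mathcal R_1$ is the excess mean squared error when an independent copy of $\boldsymbol X$ is predicted one step ahead from its past.

\subsection{Comments on estimators based on $m$ lags}

For $0\le h<N$, let
\[
\hat F_h\coloneqq\frac1N\sum_{k=1}^{N-h}X_k\otimes X_{k+h},\qquad \hat F_{-h}\coloneqq\hat F_h^* .
\]
An \emph{$m$-lag estimator} is any measurable function of
\begin{align}\label{eq:stat}
\hat F_0,\dots,\hat F_m,\qquad X_1,\dots,X_m,\qquad X_{N-m+1},\dots,X_N .
\end{align}
The first and last observations are included so that the treatment of the sample ends does not matter. In particular, \eqref{eq:stat} determines the operators $\hat{\mathscr C}_{\boldsymbol X^{[m]}}$, $\hat{\mathscr C}_{\boldsymbol X^{[m+1]}}$ and $\hat{\mathscr C}^1_{\boldsymbol X^{[m]},\boldsymbol X}$ of \cite{Kuehnert}, together with their eigenelements and regularized inverses. Our upper bounds use only $\hat F_0,\dots,\hat F_m$.

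\section{Main results}\label{sec:main}

We fix integers $p\ge0$, $q\ge1$ and constants $a>1$, $r>0$, $\varrho>1$, $L\ge3$.

\begin{assumption}\label{as:par} The parameter $\theta=(A,B,\Sigma)$ satisfies the following.
\begin{enumerate}
\item[\textnormal{(a)}] The ordered eigenvalues of $\Sigma$ satisfy $0\le\lambda_j\le j^{-a}$ for all $j\ge1$.
\item[\textnormal{(b)}] $\alpha_i=\tilde\alpha_i\Sigma^r$ and $\beta_j=\tilde\beta_j\Sigma^r$, where $\|\tilde\alpha_i\|_\HS,\|\tilde\beta_j\|_\HS\le L$.
\item[\textnormal{(c)}] For $|z|\le\varrho$, the operators $A(z)$ and $B(z)$ have inverses of norm at most $L$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:kurt} $\E\langle\varepsilon_0,x\rangle^4\le L\langle\Sigma x,x\rangle^2$ for all $x\in\mathcal H$.
\end{assumption}

\noindent Let $\mathcal M_{p,q}$ be the set of parameters in Assumption \ref{as:par}, and $\mathcal P_{p,q}$ the set of laws of fARMA$(p,q)$ processes satisfying both assumptions. These processes are $L^4$-$m$-approximable by \cite{HK}, Proposition 2.1. The source condition (b) serves the same purpose as a Sobolev condition. We require no spectral gaps, no commuting operators and no coprimeness of $A$ and $B$.

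Throughout this section,
\begin{align}\label{eq:m}
q\le m=m_N<N\qquad\text{and}\qquad m/\ell\to\mu\in[0,\infty].
\end{align}
With $\gamma\coloneqq ar+\frac12$, the rates are described by
\[
\nu(\mu)\coloneqq\begin{cases}\gamma\mu/p,&\gamma\mu<p/2,\\[2pt] \frac12+(\gamma\mu-\frac p2)/q,&\gamma\mu\ge p/2,\end{cases}
\qquad
\zeta_\infty\coloneqq\frac a{1+a+2ar},\qquad
\zeta(\mu)\coloneqq\min\Big\{\frac{\nu(\mu)}{r+1},\,\zeta_\infty\Big\}.
\]
Note that $\frac12<(r+1)\zeta_\infty<1$, and that $\mu^*_{p,q}$ in \eqref{eq:threshold} is the solution of $\nu(\mu)=(r+1)\zeta_\infty$.

\subsection{Upper bounds}

Our estimator selects a model under which the observed covariance operators can be explained by small sampling errors of the innovations. Let $\vartheta\coloneqq N^{-\zeta_\infty}$ and $\Sigma_t\coloneqq\Sigma+t\I$. The size of an error series $E$ is measured by
\[
|E|_\Sigma\coloneqq\sup_{\vartheta\le t\le1}\frac{\|E\Sigma_t^{-1/2}\|_-}{\sigma(t)},\qquad
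\sigma(t)\coloneqq N^{-1/2}\,t^{-1/(2a)}\big(1+\log(t/\vartheta)\big)^2 .
\]
Fix a dense sequence of H-S operators, and let $\tilde F_h$ be its first element within H-S distance $1/N$ of $\hat F_h$. A pair $(\theta',E')$ with $\theta'\in\mathcal M_{p,q}$ and $\|E'\|_-<\infty$ is called a \emph{fit} if
\[
\big\|\big(\Phi'(\Sigma'+E')\Phi'^*\big)_h-\tilde F_h\big\|_\HS\le1/N,\qquad|h|\le m .
\]
Every $\theta'$ is part of a fit, since $\Phi'$ is invertible. We choose a fit for which $|E'|_{\Sigma'}$ exceeds its infimum over all fits by at most one, and put $\hat\Pi\coloneqq\Pi'$. As $(\tilde F_h)_{|h|\le m}$ takes countably many values, this defines an $m$-lag estimator.

\begin{theorem}\label{thm:upper} Let $p\le q$ and $s\in\{0,1\}$, and let \eqref{eq:m} hold. The above estimator has the following properties.
\begin{enumerate}
\item[\textnormal{(a)}] For each $\eta>0$,\quad $\displaystyle\sup_{P\in\mathcal P_{p,q}}P\big(\mathcal R_s>N^{-(2r+s)\zeta(\mu)+\eta}\big)\to0$.
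\item[\textnormal{(b)}] If $\mu>\mu^*_{p,q}$, then\quad $\displaystyle\lim_{C\to\infty}\limsup_{N\to\infty}\sup_{P\in\mathcal P_{p,q}}P\big(\mathcal R_s>CN^{-(2r+s)\zeta_\infty}\big)=0$.
\end{enumerate}
\end{theorem}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower} Let $p\le q$ and $s\in\{0,1\}$, and let \eqref{eq:m} hold. The suprema below are taken over the Gaussian laws in $\mathcal P_{p,q}$.
\begin{enumerate}
\item[\textnormal{(a)}] For each $\eta>0$, with the infimum over all $m$-lag estimators,
\[
\liminf_{N\to\infty}\,\inf_{\hat\Pi}\,\sup_PP\big(\mathcal R_s>N^{-(2r+s)\zeta(\mu)-\eta}\big)\ge\tfrac12 .
\]
\item[\textnormal{(b)}] For some $c>0$, with the infimum over all estimators based on $X_1,\dots,X_N$,
\[
\liminf_{N\to\infty}\,\inf_{\hat\Pi}\,\sup_PP\big(\mathcal R_s>cN^{-(2r+s)\zeta_\infty}\big)\ge\tfrac12 .
\]
\end{enumerate}
\end{theorem}

\noindent Thus, for $p\le q$, the minimax rate of $m$-lag estimators is $N^{-(2r+s)\zeta(\mu)+\mathrm o(1)}$. For general orders we obtain the following.

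\begin{corollary}\label{cor:all} Let $p\ge0$, $q\ge1$ and $s\in\{0,1\}$, and let \eqref{eq:m} hold. In probability, the minimax rate of $\mathcal R_s$ over $\mathcal P_{p,q}$ for the complete sample is $N^{-(2r+s)\zeta_\infty}$. An $m$-lag estimator attains it if $\mu>\mu^*_{p,\max\{p,q\}}$, and every $m$-lag estimator misses it by a power of $N$ if $\mu<\mu^*_{\min\{p,q\},q}$.
\end{corollary}

The processes in the proof of Theorem \ref{thm:lower} have finite rank. The threshold remains necessary for eigenvalues of exact order $j^{-a}$ if the data are first projected onto a large finite-dimensional space.

\begin{proposition}\label{prop:proj} Let $p\le q$ and $s\in\{0,1\}$, and let \eqref{eq:m} hold with $\mu<\mu^*_{p,q}$. Let $\mathcal H_N$ be spanned by the first $\lfloor\sqrt N\rfloor$ elements of an orthonormal basis. Then, for some $\eta>0$,
\[
\liminf_{N\to\infty}\,\inf_{\hat\Pi}\,\sup_PP\big(\mathcal R_s>N^{-(2r+s)\zeta_\infty+\eta}\big)\ge\tfrac12 .
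\]
The infimum is over all $m$-lag estimators computed from the projections of $X_1,\dots,X_N$ onto $\mathcal H_N$. The supremum is over the Gaussian laws in $\mathcal P_{p,q}$ for which $(4j)^{-a}\le\lambda_j\le j^{-a}$ for all $j$, and the leading eigenfunctions of $\Sigma$ span $\mathcal H_N$.
\end{proposition}

\begin{remark}
\begin{enumerate}
\item[(a)] The scale $\log N/\log\log N$ comes from compactness. The coefficients of $B^{-1}$ decay only geometrically in general. After multiplication by a scalar Fredholm determinant, they decay like $h^{-(\gamma/q+\mathrm o(1))h}$ or faster, and so reach polynomial precision in $N$ at $h\asymp\ell$. Conversely, Assumption \ref{as:par} allows a chain of about $\ell$ coordinates whose links have strength $(\log N)^{-\gamma}$. Such a chain carries a signal of polynomial size beyond lag $m$.
\item[(b)] Some restriction on the estimators is unavoidable in Proposition \ref{prop:proj}. If $X_1,\dots,X_N$ are linearly independent, then $\hat F_0$ and $\hat F_1$ determine the sample up to a common sign. Indeed, $\hat F_0$ determines the map $(X_1\cdots X_N)\colon\mathbb R^N\to\mathcal H$ up to an orthogonal $N\times N$ matrix, and $\hat F_1$ forces this matrix to commute with the shift and its transpose. This reconstruction uses $N$ dimensions of $\mathcal H$.
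\end{enumerate}
\end{remark}

\begin{example} Let $a=2$, which is the eigenvalue decay of Brownian motion, and $r=\frac12$. The complete sample gives the rate $N^{-2/5}$ for $\mathcal R_0$. With $m\sim\mu\ell$ lags, the minimax rate is
\[
N^{-\min\{1/3+\mu,\,2/5\}+\mathrm o(1)}\ \text{ for fMA}(1),\qquad N^{-\min\{\mu,\,2/5\}+\mathrm o(1)}\ \text{ for fARMA}(1,1).
\]
\end{example}

\section{Consequences of our results}\label{sec:cons}

\subsection{Consequences for Yule-Walker estimates}

Theorem \ref{thm:lower} applies to every estimator built from $\hat{\mathscr C}^1_{\boldsymbol X^{[m]},\boldsymbol X}$ and $\hat{\mathscr C}_{\boldsymbol X^{[m]}}$, whatever regularization is used. If $p,q\ge1$ and $m=\mathrm o(\ell)$, none of these has a polynomial rate uniformly over $\mathcal P_{p,q}$.

The Yule-Walker estimate itself puts $\hat\psi_k=0$ for $k>m$, and therefore needs more lags than \eqref{eq:threshold}. To see this, take a unit vector $e$, $\Sigma=e\otimes e$, $A=\I$ and $B=\I-bz\,e\otimes e$ with $b=1/(2\varrho)$. Then $\psi_k=-b^ke\otimes e$, and both losses are at least $b^{2m+2}/4$. A polynomial rate thus requires $m$ of order at least $\log N$. For $\mu^*_{p,\max\{p,q\}}<\mu<\infty$, the fitted autoregression has no polynomial rate at all, although $m$ lags suffice for the minimax rate.

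\subsection{Consequences for estimating fMA parameters}

\begin{corollary}\label{cor:ma} Theorems \ref{thm:upper} and \ref{thm:lower} with $s=0$ also hold for estimating $(\phi_k)$ under the loss $\sum_k\|\hat\phi_k-\phi_k\|_\HS^2$. In particular, for $p=0$ they hold for the operators $\beta_1,\dots,\beta_q$.
\end{corollary}

\noindent For a fixed $m\ge q$, the best rate for the squared error of the fMA operators over $\mathcal P_{0,q}$ is therefore $N^{-2r/(2r+2)+\mathrm o(1)}$, compared with $N^{-2r/(2r+1+1/a)}$ for the complete sample. The improvement is due to empirical covariance operators whose expectation is zero. For $p\ge1$, the lower bounds apply to $\alpha_1+\beta_1=\psi_1$. We give no upper bounds for the $\alpha_i$ and $\beta_j$ separately, since Assumption \ref{as:par} does not identify them.

\section{Concluding remarks}\label{sec:concl}

Under Assumptions \ref{as:par}--\ref{as:kurt}, a moving average part makes a growing Cartesian power necessary for rate-optimal estimation, and the required order is $\log N/\log\log N$. For $p\le q$, we have found the sharp constant and the minimax exponent below it. These statements are asymptotic, and \eqref{eq:threshold} is not meant as a rule for moderate sample sizes.

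We have not determined the constant for $p>q$, or the factors $N^{\mathrm o(1)}$ for $\mu\le\mu^*_{p,q}$. It would also be of interest to reach the threshold with an adaptive estimator that can be computed efficiently.

\appendix
\section{Proofs}\label{sec:proofs}

Constants $C$ and factors $N^{\mathrm o(1)}$ are uniform over the model class, and inequalities are claimed for large $N$. We constantly use
\[
\|fg\|_+\le\|f\|_+\|g\|_+,\qquad \max\{\|fg\|_-,\|gf\|_-\}\le\|f\|_+\|g\|_- .
\]
A function that is analytic and bounded by $C$ on $|z|\le\varrho$ has coefficients of norm at most $C\varrho^{-h}$, and hence a bounded norm $\|\cdot\|_+$. This applies to $\Phi$ and $\Pi$. Since $\vartheta^{2r+1+1/a}=1/N$,
\begin{align}\label{eq:sigma}
\sigma(t)\le C\vartheta^{r+1/2}(t/\vartheta)^{-3/(8a)},\quad\vartheta\le t\le1,\qquad\text{and}\qquad\sigma(1)=N^{-1/2+\mathrm o(1)}.
\end{align}
We call an entire function $f$ \emph{$d$-regular} if it is bounded by $N^{\mathrm o(1)}$ on $|z|\le(\log N)^{1/d}$. This property is preserved under products and under increasing $d$. As $(\log N)^\ell=N$, Cauchy's estimate gives, for $h\ge0$ and $0\le k\le C\log N$,
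\begin{align}\label{eq:tail}
\|f_h\|\le N^{\mathrm o(1)-h/(d\ell)},\qquad\sum_{h>k}\langle h\rangle^2\|f_h\|\le N^{\mathrm o(1)-k/(d\ell)} .
\end{align}

The first lemma is a form of Carleman's resolvent inequality, see \cite{DS}, Section XI.9.

\begin{lemma}\label{lem:det} Let $\theta\in\mathcal M_{p,q}$, $(T,d)\in\{(A,p),(B,q)\}$ and $d'>d/\gamma$. There is a scalar entire function $w_T$ with $C^{-1}\le|w_T|\le C$ on $|z|\le\varrho$ such that $w_T$ and $w_TT^{-1}$ are $d'$-regular.
\end{lemma}

\begin{proof} For $d=0$ take $w_T=1$. Otherwise, choose $u\in(1/\gamma,2)$ with $du<d'$, and put $k=\lceil u\rceil$. Let $V$ be a compact operator with eigenvalues $\tau_j$ and singular values $s_j$, where $\sum_js_j^u<\infty$. We use the following facts, see \cite{Simon}, Chapters 1, 3 and 9. Weyl's inequality $\sum_j|\tau_j|^u\le\sum_js_j^u$ holds. The determinant $\det_k(\I+V)=\prod_j(1+\tau_j)e^{-(k-1)\tau_j}$ is analytic in $V$ on the Schatten class of order $k$, and it vanishes exactly when $\I+V$ is not invertible.

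The logarithm of $|(1+\tau)e^{-(k-1)\tau}|$ is at most $C|\tau|^u$, and it is at least $-C|\tau|^u$ if $|1+\tau|\ge1/L$. By Assumption \ref{as:par}, $s_{2j-1}(\beta_i)\le s_j(\tilde\beta_i)s_j(\Sigma^r)\le Lj^{-\gamma}$, and likewise for $\alpha_i$. Hence, for $\|x\|,\|y\|\le1$, the singular values of $T(z)-\I+x\otimes y$ are at most $C(1+|z|)^dj^{-\gamma}$, and
\[
|{\det}_k(T(z)+x\otimes y)|\le\exp\big(C(1+|z|)^{du}\big).
\]
Thus $w_T\coloneqq\det_kT$ obeys this bound, and $|w_T|\ge C^{-1}$ on $|z|\le\varrho$ by Assumption \ref{as:par}(c). Where $w_T\ne0$, the matrix determinant lemma and finite-rank approximation give
\[
{\det}_k(T+x\otimes y)=w_T\,\big(1+\langle x,T^{-1}y\rangle\big)\,e^{-(k-1)\langle x,y\rangle}.
\]
Therefore $\|w_TT^{-1}\|\le C\exp(C(1+|z|)^{du})$, and the singularities of $w_TT^{-1}$ are removable. The claim follows from $du<d'$.
\end{proof}

\begin{lemma}\label{lem:noise} Let $\hat F\coloneqq\sum_{|h|<N}\hat F_hz^h$ and $E\coloneqq\Pi\hat F\Pi^*-\Sigma$. Then $\E|E|_\Sigma\le C$ for all $P\in\mathcal P_{p,q}$.
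\end{lemma}

\begin{proof} The coefficients of $\Pi$ decay geometrically, so
\[
\Pi\sum_{k=1}^NX_kz^k=\sum_{k=1}^N\varepsilon_kz^k+\sum_{k\ge1}\varepsilon_k'z^k,\qquad\text{with}\quad\sum_{k\ge1}\big(\E\|\varepsilon'_k\|^2\big)^{1/2}\le C .
\]
Up to a remainder with expected H-S norm at most $C/N$, the coefficient $E_h$ therefore equals $N^{-1}\sum_k(\varepsilon_k\otimes\varepsilon_{k+h}-\E\,\varepsilon_k\otimes\varepsilon_{k+h})$, where $1\le k,k+h\le N$. After right multiplication by $\Sigma_t^{-1/2}$, the summands are uncorrelated in the H-S inner product. By Assumption \ref{as:kurt} and the Cauchy-Schwarz inequality, their second moments are at most
\[
\E\|\varepsilon_h\|^2\|\Sigma_t^{-1/2}\varepsilon_0\|^2\le L\tr(\Sigma)\sum_j\frac{j^{-a}}{j^{-a}+t}\le Ct^{-1/a}.
\]
For $t\ge\vartheta\ge1/N$ we have $N^{-1}t^{-1/2}\le N^{-1/2}t^{-1/(2a)}$. Hence $\E\|E_h\Sigma_t^{-1/2}\|_\HS\le CN^{-1/2}t^{-1/(2a)}$. This norm decreases in $t$, so up to a constant the supremum in $|E|_\Sigma$ may be restricted to $t=2^j\vartheta$. Replacing suprema by sums gives $\E|E|_\Sigma\le C\sum_h\sum_{j\ge0}\langle h\rangle^{-2}\langle j\rangle^{-2}\le C$.
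\end{proof}

The next lemma is the main step of the upper bound. It is deterministic.

\begin{lemma}\label{lem:stab} Let $p\le q$ and let \eqref{eq:m} hold. Fix $\xi>0$ and $\zeta\in(0,\zeta_\infty]$ with $(r+1)\zeta<\nu(\mu)$, and put $\tau\coloneqq N^{-\zeta}$. Suppose that $\theta,\theta'\in\mathcal M_{p,q}$, that $|E|_\Sigma,|E'|_{\Sigma'}\le\xi$, and that
\[
G\coloneqq\Phi(\Sigma+E)\Phi^*-\Phi'(\Sigma'+E')\Phi'^*\quad\text{satisfies}\quad\|G_h\|_\HS\le2/N,\quad|h|\le m .
\]
Then $U\coloneqq\Pi'\Phi-\I$ satisfies $\sum_{h\ge1}\|U_h\Sigma_\tau^{1/2}\|_\HS^2\le C\tau^{2r+1}$ for $N\ge N_0$, where $C$ and $N_0$ do not depend on $\theta,\theta',E,E'$.
\end{lemma}

\begin{proof} Choose $\nu$ with $(r+1)\zeta<\nu<\min\{\nu(\mu),1\}$, and let $\nu_0\coloneqq\min\{\nu,\frac12\}$. Write $G=D+\mathcal E$ with
\[
D\coloneqq F-F',\qquad\mathcal E\coloneqq\Phi E\Phi^*-\Phi'E'\Phi'^* .
\]
By \eqref{eq:sigma}, $\|\mathcal E\|_-\le N^{-1/2+\mathrm o(1)}$. The series $M\coloneqq\Pi'D\Pi^*=\Pi'\Phi\Sigma-\Sigma'(\Pi\Phi')^*$ has the coefficients
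\begin{align}\label{eq:M}
M_0=\Sigma-\Sigma',\qquad M_h=U_h\Sigma,\qquad M_{-h}=-\Sigma'\big((\Pi\Phi')_h\big)^*,\qquad h\ge1 .
\end{align}
For $\tau\le t\le\sqrt\tau$, put $J\coloneqq\Sigma_t^{-1/2}\Pi\Phi'(\Sigma_t')^{1/2}$ and $K\coloneqq1+\|J\|_+<\infty$. Steps 1 and 2 show that, uniformly in these $t$,
\begin{align}\label{eq:key}
\|M\Sigma_t^{-1/2}\|_-\le CK\sigma(t)+N^{-\nu+\mathrm o(1)}t^{-1/2}.
\end{align}

\emph{Step 1: extrapolation to all lags.} We claim that
\begin{align}\label{eq:D}
\sum_h\|D_h\|_\HS\le N^{-\nu_0+\mathrm o(1)} .
\end{align}
If $\mu=0$, then $\nu(0)>0$ forces $p=0$. In this case $D_h=0$ for $|h|>q$, and \eqref{eq:D} follows from $D=G-\mathcal E$. If $\mu>0$, then $\nu<\nu(\mu)$ gives $p\nu_0+q(\nu-\nu_0)<\gamma\mu$. Since $p\le q$, we can choose $p'>p/\gamma$ and $q'>q/\gamma$ with $p'\le q'$ such that
\[
m_0\coloneqq p'\nu_0\ell,\qquad m_1\coloneqq m_0+q'(\nu-\nu_0)\ell\qquad\text{satisfy}\qquad m_1\le m .
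\]
With Lemma \ref{lem:det}, let $w\coloneqq w_Aw_{A'}$ and $v\coloneqq w_B$. Then $w$, $w\Phi$ and $w\Phi'$ are $p'$-regular, while $v\Pi$ and $V\coloneqq wv\Pi$ are $q'$-regular.

Write $f^+\coloneqq\sum_{h\ge0}f_hz^h$. As $AF=B\Sigma\Phi^*$ contains no powers above $q$, $AF^+$ is a polynomial of degree at most $q$, and its coefficients have bounded H-S norms. The same holds for $A'F'^+$, so $wD^+$ is $p'$-regular in the H-S norm. Its coefficients with $h\le m_0$ are at most $N^{-1/2+\mathrm o(1)}$ because $D=G-\mathcal E$. By \eqref{eq:tail}, the norms of the others sum to at most $N^{-\nu_0+\mathrm o(1)}$. Now $\|1/w\|_+\le C$ and $D=D^*$ give \eqref{eq:D}. For $\nu\le\frac12$, this already implies \eqref{eq:key}.

\emph{Step 2: the case $\nu>\frac12$.} Let $Z\coloneqq DV^*=(w^*D)(v\Pi)^*$. We distinguish three ranges of lags.

First let $h<-m_1$. By \eqref{eq:D}, $\|(wD)_j\|_\HS\le N^{-1/2+\mathrm o(1)}$ for all $j$. From $wF=(w\Phi)\Sigma\Phi^*$ and \eqref{eq:tail}, we also get $\|(wD)_j\|_\HS\le N^{\mathrm o(1)-j/(p'\ell)}$ for $j\ge0$. Since $p'\le q'$ and $m_0=p'\ell/2$, it follows that
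\[
\|(w^*D)_{-j}\|_\HS=\|(wD)_j\|_\HS\le N^{\mathrm o(1)-1/2-(j-m_0)_+/(q'\ell)},\qquad j\in\mathbb Z .
\]
We insert this into $Z_h=\sum_{k\ge0}(w^*D)_{h+k}((v\Pi)_k)^*$. As $(-h-k-m_0)_++k\ge\max\{m_1-m_0,k\}$, we obtain $\|Z_h\|_\HS\le N^{-\nu+\mathrm o(1)}$.

Next let $-m_1\le h\le m_0$, and write $Z=GV^*-\mathcal EV^*$. In $(GV^*)_h=\sum_{k\ge0}G_{h+k}V_k^*$, the terms with $h+k\le m_1$ contribute at most $C/N$. The other terms have $k>m_1-m_0$. They contribute at most $N^{-\nu+\mathrm o(1)}$, by \eqref{eq:tail} and $\|G\|_-\le\|D\|_-+\|\mathcal E\|_-\le N^{-1/2+\mathrm o(1)}$. Moreover,
\[
\mathcal E\Pi^*\Sigma_t^{-1/2}=\Phi\,E\Sigma_t^{-1/2}-\Phi'E'(\Sigma_t')^{-1/2}J^* ,
\]
so $\|\mathcal EV^*\Sigma_t^{-1/2}\|_-\le CK\sigma(t)$. Hence $\langle h\rangle^{-2}\|Z_h\Sigma_t^{-1/2}\|_\HS$ is bounded by the right-hand side of \eqref{eq:key} for all $h\le m_0$. The same is true for $wZ$, because $w$ has no negative powers.

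Finally let $h>m_0$. We have
\[
wZ\Sigma_t^{-1/2}=(wv)^*\Big[(w\Phi)\,\Sigma\Sigma_t^{-1/2}-(w\Phi')\,\Sigma'(\Sigma_t')^{-1/2}J^*\Big].
\]
Here $(wv)^*$ and $J^*$ have no positive powers, and $\|\Sigma\Sigma_t^{-1/2}\|_\HS^2\le\tr\Sigma\le C$, and likewise for $\Sigma'$. By \eqref{eq:tail}, the coefficient at $h$ has H-S norm at most $KN^{-1/2+\mathrm o(1)}$. This is at most $K\sigma(t)$, since $t\le N^{-\zeta/2}$. Now \eqref{eq:key} follows from $M=(ww^*v^*)^{-1}\Pi'\,wZ$.

\emph{Step 3: $K$ is bounded.} For $h\ge1$, \eqref{eq:M} gives
\[
J_h^*=(\Sigma_t')^{-1/2}\Big[t\big((\Pi\Phi')_h\big)^*-M_{-h}\Big]\Sigma_t^{-1/2},
\]
and $J_0J_0^*=\I-\Sigma_t^{-1/2}M_0\Sigma_t^{-1/2}$. Thus $\|J_h\|\le C\varrho^{-h}+t^{-1/2}\|M_{-h}\Sigma_t^{-1/2}\|$ for all $h\ge0$. We use this for $h\le(\log N)^2$, and the trivial bound $\|J_h\|\le Ct^{-1/2}\varrho^{-h}$ otherwise. With \eqref{eq:key}, $\sigma(t)\le Ct^{r+1/2}$ and $N^{-\nu}\le t^{r+1}$, we get $K\le C+Kt^rN^{\mathrm o(1)}$. As $r>0$ and $t\le N^{-\zeta/2}$, this yields $K\le C$.

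\emph{Step 4: the bias.} Let $Q$ be the spectral projection of $\Sigma$ for $[0,t]$, and $Q'$ that of $\Sigma'$ for $(2t,\infty)$. By \eqref{eq:key} and $\nu>(r+1)\zeta$,
\[
\|(\Sigma-\Sigma')Q\|_\HS\le\sqrt{2t}\,\|M_0\Sigma_t^{-1/2}\|_\HS\le Ct^{r+1}.
\]
Eigenpairs $(\lambda,x)$ of $\Sigma$ and $(\lambda',x')$ of $\Sigma'$ satisfy $\langle x',(\Sigma'-\Sigma)x\rangle=(\lambda'-\lambda)\langle x',x\rangle$. Hence $\|Q'Q\|_\HS\le Ct^r$, and $\|(\Sigma')^rQ\|\le(2t)^r+\|Q'Q\|\le Ct^r$. Since
\[
U=\Pi'\big[A^{-1}(B-A)-A'^{-1}(B'-A')\big],
\]
Assumption \ref{as:par} gives $\|U_h\|_\HS\le C\varrho^{-h}$ and $\|U_hQ\|_\HS\le C\varrho^{-h}t^r$. On the range of $\I-Q$ we have $\Sigma_t\le2\Sigma$. So, by \eqref{eq:M} and \eqref{eq:key},
\[
\|U_h\Sigma_\tau^{1/2}\|_\HS\le2\|M_h\Sigma_t^{-1/2}\|_\HS+\sqrt{2t}\,\|U_hQ\|_\HS
\le Ch^2\big(\sigma(t)+N^{-\nu+\mathrm o(1)}\tau^{-1/2}\big)+C\varrho^{-h}t^{r+1/2}.
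\]
For $h\le(\log N)^2$ we take $t=\tau h^{8a}$. By \eqref{eq:sigma}, the right-hand side is then at most $C\tau^{r+1/2}/h$. For larger $h$, the bound $C\varrho^{-h}$ is smaller than this. Squaring and summing proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}] The true parameter and the series $E$ of Lemma \ref{lem:noise} form a fit. With probability at least $1-C/(\xi-1)$ we have $|E|_\Sigma\le\xi-1$, and then the selected fit satisfies $|E'|_{\Sigma'}\le\xi$. On this event Lemma \ref{lem:stab} applies. Since $U=(\hat\Pi-\Pi)\Phi$, it gives $\mathcal R_1\le C\tau^{2r+1}$. It also gives $\sum_h\|U_h\|_\HS^2\le C\tau^{2r}$, so $\mathcal R_0\le C\tau^{2r}$ by $\hat\Pi-\Pi=U\Pi$ and Parseval's identity. If $\mu>\mu^*_{p,q}$, we may take $\zeta=\zeta_\infty$, which proves (b). For (a), take $\zeta<\zeta(\mu)$ close to $\zeta(\mu)$. If $\zeta(\mu)=0$, then (a) holds because the losses are bounded.
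\end{proof}

For the lower bound, we need to know when quadratic statistics cannot separate two Gaussian laws. The proof uses Gaussian integration by parts as in the Malliavin calculus.

\begin{lemma}\label{lem:tv} Let $\Omega_0,\Omega_1$ be covariance matrices of dimension at most $N^2$ with spectra in $[\frac12,2]$, and let $\Xi\coloneqq\Omega_1-\Omega_0$. Let $\mathcal W$ be a linear space of symmetric matrices with $\dim\mathcal W\le N^{\mathrm o(1)}$, and $\Lambda$ a linear map of rank at most $k_\Lambda$, where $k_\Lambda\ge1$. Suppose that for some $c>0$ and all $W\in\mathcal W$,
\[
k_\Lambda^{1/2}\|\Xi\|\le N^{-c},\qquad k_\Lambda^{1/2}\|W\|\le N^{-c}\|W\|_\HS,\qquad|\tr(W\Xi)|\le N^{-c}\|W\|_\HS .
\]
Then the laws of $T(y)\coloneqq((y^\top Wy)_{W\in\mathcal W},\Lambda y)$ under $y\sim\mathcal N(0,\Omega_0)$ and $y\sim\mathcal N(0,\Omega_1)$ have total variation distance at most $N^{-c+\mathrm o(1)}$, uniformly in $\Lambda$.
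\end{lemma}

\begin{proof} Let $g$ be standard normal, and $\nabla^*V\coloneqq\langle g,V\rangle-\operatorname{div}V$. For smooth $f$ and $V$ that grow polynomially together with their first derivatives,
\begin{align}\label{eq:ibp}
\E f\,\nabla^*V=\E\langle\nabla f,V\rangle,\qquad\E(\nabla^*V)^2\le\E\|V\|^2+\E\|\nabla V\|_\HS^2,
\end{align}
see \cite{Nualart}, Section 1.3. Let $\varphi$ be smooth and compactly supported with $|\varphi|\le1$. For $u\in[0,1]$, put $\Omega_u\coloneqq\Omega_0+u\Xi$, $K\coloneqq\Omega_u^{-1/2}\Xi\,\Omega_u^{-1/2}$ and $f(g)\coloneqq\varphi(T(\Omega_u^{1/2}g))$. Differentiating the Gaussian density gives $\frac{\mathrm d}{\mathrm du}\E f=\frac12\E f\,\nabla^*(Kg)$. It suffices to bound this by $N^{-c+\mathrm o(1)}$, uniformly in $u$ and $\varphi$.

Let $(W_j)$ be an H-S orthonormal basis of $\Omega_u^{1/2}\mathcal W\Omega_u^{1/2}$, and let $Q$ be the orthogonal projection onto the kernel of $\Lambda\Omega_u^{1/2}$. Then $f$ depends only on $(\I-Q)g$ and the forms $g^\top W_jg$. Define
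\[
\Gamma_{ij}\coloneqq g^\top W_iQW_jg,\qquad b_i\coloneqq g^\top W_iQKg .
\]
Because $\I-Q$ has rank at most $k_\Lambda$, the hypotheses show that the entries of $\Gamma-\I$ and $b$ have means $\mathrm O(N^{-c})$. The matrices $W_iQW_j$ and $W_iQK$ have H-S norms $\mathrm O(N^{-c})$. By equivalence of moments for Gaussian polynomials, these entries and their gradients are therefore $\mathrm O(N^{-c})$ in every fixed $L^k$.

Let $\chi\coloneqq\chi_0(\|\Gamma-\I\|_\HS^2)$, where $\chi_0$ is smooth, equals $1$ on $[0,\frac18]$ and vanishes on $[\frac14,\infty)$. Put
\[
V\coloneqq(1-\chi)Kg+\chi\,(\I-Q)Kg+\chi\sum_j(\Gamma^{-1}b)_j\,QW_jg .
\]
The field $Kg-V$ lies in the range of $Q$ and is orthogonal to all $W_ig$. It is thus orthogonal to $\nabla f$, and \eqref{eq:ibp} gives $|\E f\,\nabla^*(Kg)|=|\E f\,\nabla^*V|\le(\E\|V\|^2+\E\|\nabla V\|_\HS^2)^{1/2}$.

The first summand of $V$ and its gradient have polynomially bounded moments. They vanish unless $\|\Gamma-\I\|_\HS^2\ge\frac18$, which has probability $\mathrm O(N^{-k})$ for every $k$. The second summand contributes $N^{-c+\mathrm o(1)}$, because $\|(\I-Q)K\|_\HS\le2N^{-c}$. So does the third, since $\|\Gamma^{-1}\|\le2$ where $\chi\neq0$, $\|QW_j\|_\HS\le1$, and every term in it or in its gradient contains a factor $b_i$ or $\nabla b_i$.
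\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}] Let $e_0,e_1,\dots$ be an orthonormal basis of $\mathcal H$. We only use
\begin{align}\label{eq:first}
\mathcal R_s\ge\|(\hat\psi_1-\psi_1)\Sigma^{s/2}\|_\HS^2,\qquad\psi_1=\phi_1 .
\end{align}

(b) Let $d\coloneqq\lfloor\vartheta^{-1/a}\rfloor-1$ and $\Sigma\coloneqq e_0\otimes e_0+\vartheta\sum_{j=1}^de_j\otimes e_j$. Consider the Gaussian fMA$(1)$ processes with $\beta_1=u\otimes e_0$, where $u=c_0\vartheta^rd^{-1/2}\sum_{j=1}^d\pm e_j$ and $0<c_0\le1$. As $\beta_1^2=0$, they belong to $\mathcal P_{p,q}$ and satisfy $X_k=\beta_1(X_{k-1})+\varepsilon_k$. The law of $X_1$ does not depend on the signs. The Kullback-Leibler divergence between two samples is therefore
\[
\tfrac12(N-1)\vartheta\|u-u'\|^2\le2c_0^2N\vartheta^{2r+1}\le3c_0^2d .
\]
The Varshamov-Gilbert lemma provides at least $2^{d/8}$ such vectors with $\|u-u'\|^2\ge c_0^2\vartheta^{2r}/2$. By Fano's inequality, every test between them errs with maximal probability at least $1-(3c_0^2d+\log2)/(\frac d8\log2)$, see \cite{Tsybakov}, Chapter 2. This exceeds $\frac12$ for small $c_0$, and (b) follows from \eqref{eq:first}.

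(a) By (b), we may assume $\mu<\mu^*_{p,q}$. Fix $\kappa>0$ and $\nu$ with $\nu(\mu)<\nu<(r+1)\zeta_\infty$. We construct two processes that no $m$-lag estimator can tell apart.

\emph{Step 1: two covariance sequences.} Put
\begin{gather*}
k\coloneqq\lfloor\min\{\nu,\tfrac12\}\ell/\gamma\rfloor,\qquad n\coloneqq\lfloor\nu\ell/\gamma\rfloor,\qquad h_*\coloneqq kp+(n-k)q,\qquad b\coloneqq2^{-r-1}/\varrho,\\
\epsilon\coloneqq(\log N)^{-\gamma},\qquad\omega\coloneqq(\log N)^{-a},\qquad\lambda\coloneqq\epsilon^{n/(r+1)},\qquad\delta\coloneqq N^{-\kappa}\lambda^{r+1/2}.
\end{gather*}
Since $\nu>\nu(\mu)$, we have $h_*>m$. Further, $C^{h_*}=N^{\mathrm o(1)}$ for every fixed $C>0$, and $\lambda=N^{-\nu/(r+1)+\mathrm o(1)}\ge\vartheta$. In particular, $\delta\ge N^{-\kappa-1/2}$. We work with matrices on the span of $e_0,\dots,e_n$. Let
\[
\bar\Phi\coloneqq\I-bz\,e_0e_0^\top-\epsilon z^q\sum_{j=k}^{n-1}e_{j+1}e_j^\top,\qquad
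\bar\Sigma\coloneqq\operatorname{diag}(\tfrac12,\omega,\dots,\omega,\lambda),\qquad\Theta\coloneqq\bar\Phi\bar\Sigma^{1/2},
\]
and, for $\iota\in\{0,1\}$,
\[
F^{(\iota)}\coloneqq\Theta\Theta^*+c^{(\iota)}e_0^\top+e_0c^{(\iota)*},\qquad
c^{(\iota)}\coloneqq N^{-\kappa}\sum_{j=1}^{k-1+\iota}\epsilon^jz^{jp}e_j .
\]
Then $F^{(\iota)}=\Theta(\I+H^{(\iota)})\Theta^*$ with $H^{(\iota)}=f^{(\iota)}g^*+gf^{(\iota)*}$, where
\[
g\coloneqq\Theta^{-1}e_0=\sqrt2\,(1-bz)^{-1}e_0,\qquad f^{(\iota)}\coloneqq\Theta^{-1}c^{(\iota)}.
\]
Explicitly, $f^{(0)}=\omega^{-1/2}c^{(0)}$ and
\[
f^{(1)}-f^{(0)}=N^{-\kappa}\omega^{-1/2}\sum_{j=k}^{n-1}\epsilon^jz^{kp+(j-k)q}e_j+\delta z^{h_*}e_n .
\]
The last sum is empty unless $\nu>\frac12$, and then $\epsilon^k=N^{-1/2+\mathrm o(1)}$. We use the submultiplicative norm $\tn f\coloneqq\sum_h\varrho^{|h|}\|f_h\|_\HS$. Let $\Delta\coloneqq H^{(1)}-H^{(0)}$ and $G\coloneqq\delta\sqrt\lambda\,(z^{h_*}e_ne_0^\top+z^{-h_*}e_0e_n^\top)$. The above formulas give
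\begin{gather}
\tn{H^{(\iota)}}\le N^{-\kappa+\mathrm o(1)},\qquad\tn\Delta\le\delta N^{\mathrm o(1)},\qquad e_0^\top\Delta_1e_n=\sqrt2\,\delta\,b^{h_*+1},\label{eq:H}\\
\tn{\Delta-\Theta^{-1}G(\Theta^{-1})^*}\le N^{-\kappa-1/2+\mathrm o(1)} .\label{eq:hidden}
\end{gather}

\emph{Step 2: factorization.} We use the standard contraction argument for factorizations near the identity, see \cite{CG}. Let $[f]_+\coloneqq\frac12f_0+\sum_{h\ge1}f_hz^h$. On the ball of radius $2\max_\iota\tn{H^{(\iota)}}$, the map $S\mapsto[H^{(\iota)}-SS^*]_+$ is a contraction with constant $N^{-\kappa+\mathrm o(1)}$. Its fixed point $S^{(\iota)}$ is a real power series with symmetric constant term, and
\[
\I+H^{(\iota)}=(\I+S^{(\iota)})(\I+S^{(\iota)})^* .
\]
The last row and column of $H^{(0)}$ vanish, and so do those of $S^{(0)}$. Subtracting the two fixed point equations gives
\begin{align}\label{eq:S}
\tn{S^{(1)}-S^{(0)}}\le\delta N^{\mathrm o(1)},\qquad\tn{S^{(1)}-S^{(0)}-[\Delta]_+}\le\delta N^{-\kappa+\mathrm o(1)} .
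\end{align}
We now suppress $\iota$. In both cases $\tn{Se_n}\le\delta N^{\mathrm o(1)}$, and hence
\begin{align}\label{eq:col}
\tn{(S-S_0)(\I+S_0)^{-1}e_n-(S-S_0)e_n}\le\delta N^{-\kappa+\mathrm o(1)} .
\end{align}
Define
\[
\Sigma\coloneqq\bar\Sigma^{1/2}(\I+S_0)^2\bar\Sigma^{1/2},\qquad R\coloneqq\bar\Sigma^{1/2}(S-S_0)(\I+S_0)^{-1}\bar\Sigma^{-1/2},\qquad\Phi\coloneqq\bar\Phi(\I+R).
\]
Then $F=\Phi\Sigma\Phi^*$ and $\Phi(0)=\I$. Moreover, $\tn{R\bar\Sigma^{-r}}\le N^{-\kappa+\mathrm o(1)}$. For the last column this follows from \eqref{eq:col} and $\delta\lambda^{-r-1/2}=N^{-\kappa}$, and for the other columns from $\omega^{-1}=N^{\mathrm o(1)}$.

\emph{Step 3: both models belong to $\mathcal M_{p,q}$.} Let $A\coloneqq\I$ if $p=0$, and otherwise
\[
A\coloneqq\I-\epsilon z^p\sum_{j=1}^{k-2+\iota}e_{j+1}e_j^\top .
\]
Put $B\coloneqq A\Phi$. Since $\sqrt n\,\epsilon\,\omega^{-r}=\sqrt{n/\log N}\to0$ and $B-\I=(A-\I)+A(\bar\Phi-\I)+A\bar\Phi R$,
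\begin{align}\label{eq:AB}
\tn{(A-\I)\bar\Sigma^{-r}}=\mathrm o(1),\qquad\tn{(B-\I)\bar\Sigma^{-r}}\le\tfrac12+\mathrm o(1).
\end{align}
The same bounds hold without $\bar\Sigma^{-r}$, which gives Assumption \ref{as:par}(c).

Next we show that $AF$ has no powers above $q$. This is clear for $p=0$. For $p\ge1$, the rows $1,\dots,k-1$ of $\Theta\Theta^*$ are constant, $Ac^{(\iota)}$ telescopes to $N^{-\kappa}\epsilon z^pe_1$, and $Ae_0=e_0$. The claim thus follows from $p\le q$. Consequently, the power series $B=AF(\Phi^{-1})^*\Sigma^{-1}$ is a polynomial of degree at most $q$.

Assumption \ref{as:par}(a) follows from $\frac12\bar\Sigma\le\Sigma\le2\bar\Sigma$ and $2\omega\le(n+1)^{-a}$. By \eqref{eq:AB}, part (b) follows once $\|\Sigma^{-r}-\bar\Sigma^{-r}\|_\HS\to0$. Expansion in the two eigenbases shows that symmetric matrices $T,T'\ge t\I$ satisfy
\[
\|T^{-r}-T'^{-r}\|_\HS\le rt^{-r-1}\|T-T'\|_\HS .
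\]
Let $\Sigma^\circ$ be $\Sigma$ with its last row and column replaced by those of $\bar\Sigma$. Then $\|\Sigma-\Sigma^\circ\|_\HS\le\sqrt\lambda\,\delta N^{\mathrm o(1)}=\mathrm o(\lambda^{r+1})$, and we apply the inequality with $t=\lambda/2$. The block diagonal matrices $\Sigma^\circ$ and $\bar\Sigma$ differ only in their first block, by $N^{-\kappa+\mathrm o(1)}=\mathrm o(\omega^{r+1})$, and there we apply it with $t=\omega/2$. This proves part (b). Extending $\alpha_i$, $\beta_j$ and $\Sigma$ by zero, we obtain Gaussian laws $P_0,P_1\in\mathcal P_{p,q}$.

\emph{Step 4: separation.} We have $e_0^\top\psi_1e_n=e_0^\top R_1e_n=(2\lambda)^{-1/2}e_0^\top S_1(\I+S_0)^{-1}e_n$. This is zero under $P_0$. Under $P_1$, by \eqref{eq:H}, \eqref{eq:S} and \eqref{eq:col},
\begin{align}\label{eq:sep}
e_0^\top\psi_1e_n=\lambda^{-1/2}\delta\,\big(b^{h_*+1}+\mathrm O(N^{-\kappa+\mathrm o(1)})\big)=\lambda^rN^{-\kappa+\mathrm o(1)} .
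\end{align}

\emph{Step 5: the statistic \eqref{eq:stat} does not separate $P_0$ and $P_1$.} Under $P_\iota$, we can write $X_t=\sum_{j=0}^q\Theta_jY_{t-j}$, where $(Y_t)$ is Gaussian and its autocovariances are the coefficients of $\I+H^{(\iota)}$. Let $\Omega_\iota$ be the block Toeplitz covariance matrix of $y\coloneqq(Y_{1-q},\dots,Y_N)$. By \eqref{eq:H}, its spectrum lies in $[\frac12,2]$, and $\Xi=\Omega_1-\Omega_0$ satisfies $\|\Xi\|\le\delta N^{\mathrm o(1)}$. Let $\Lambda y$ consist of the first and the last $m+q$ blocks of $y$. It determines the observations in \eqref{eq:stat}, and $\Lambda$ has rank $N^{\mathrm o(1)}$.

Each entry of $\hat F_0,\dots,\hat F_m$ has the form $\sum_{t,t'=1}^NX_t^\top T_{t-t'}X_{t'}$, where $T=T^*$ and $T_h=0$ for $|h|>m$. Extend $y$ by zeros, apply the filter $\Theta$, and sum over all $t,t'\in\mathbb Z$. This changes the form only by a function of $\Lambda y$. The result is $y^\top Wy$, where $W$ is the block Toeplitz matrix with blocks $W_h=(\Theta^*T\Theta)_h$. These matrices form a space $\mathcal W$ of dimension at most $(m+1)(n+1)^2$.

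Since $W_h=0$ for $|h|>m+q$, we have $\sum_h\|W_h\|_\HS^2\le2\|W\|_\HS^2/N$, and so $\|W\|\le N^{-1/2+\mathrm o(1)}\|W\|_\HS$. As $h_*>m$,
\[
\sum_h\big\langle W_h,(\Theta^{-1}G(\Theta^{-1})^*)_h\big\rangle_\HS=\sum_h\langle T_h,G_h\rangle_\HS=0 .
\]
Together with \eqref{eq:hidden}, this gives
\[
|\tr(W\Xi)|=\Big|\sum_h(N+q-|h|)\langle W_h,\Delta_h\rangle_\HS\Big|\le\big(N^{-\kappa}+N^{-1/2}\big)N^{\mathrm o(1)}\|W\|_\HS .
\]
By Lemma \ref{lem:tv}, the total variation distance between the two laws of \eqref{eq:stat} tends to zero.

Hence, under $P_0$ or $P_1$, any $m$-lag estimator of $e_0^\top\psi_1e_n$ errs by at least half of \eqref{eq:sep} with probability at least $\frac12-\mathrm o(1)$. On this event, \eqref{eq:first} and $\Sigma\ge\frac\lambda2e_n\otimes e_n$ give
\begin{align}\label{eq:final}
\mathcal R_s\ge N^{-(2r+s)\nu/(r+1)-2\kappa+\mathrm o(1)} .
\end{align}
Choosing $\nu$ close to $\nu(\mu)$ and $\kappa$ small proves (a).
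\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:all}}] Apply Theorems \ref{thm:upper} and \ref{thm:lower} to the outer classes in $\mathcal P_{\min\{p,q\},q}\subset\mathcal P_{p,q}\subset\mathcal P_{p,\max\{p,q\}}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:proj}}] We use the preceding construction in the given basis. As $(2r+1)\zeta_\infty>\frac12$, we can choose $\nu$ so that also $(2r+1)\nu/(r+1)>\frac12$. To both processes we add independent Gaussian white noise with variance $(4j)^{-a}$ in the direction $e_{n+j}$, $j\ge1$. Then $\lambda_j\ge(4j)^{-a}$.

For $0<x\le1$, at most $\lfloor x^{-1/a}/4\rfloor$ of the new eigenvalues are $\ge x$. Among the old eigenvalues, this number is at most $1$ if $x>2\omega$, and at most $n+1=\mathrm o(\omega^{-1/a})$ otherwise. The total is at most $x^{-1/a}$, so $\lambda_j\le j^{-a}$. Since $\lambda\ge\vartheta$ and $\zeta_\infty<a/2$, the leading eigenfunctions span $\mathcal H_N$.

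We condition on the added noise, whose law is the same under both hypotheses. The statistic \eqref{eq:stat} of the projected sample then involves at most $(2m+1)(n+1)\sqrt N$ further linear functionals of $y$. We include them in $\Lambda$, so that $k_\Lambda\le N^{1/2+\mathrm o(1)}$. Because $\|\Xi\|^2\le\lambda^{2r+1}$, our choice of $\nu$ ensures that Lemma \ref{lem:tv} still applies. Hence \eqref{eq:final} holds as before, and the claim follows for small $\kappa$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:ma}}] For the upper bounds, take $\hat\Phi\coloneqq\hat\Pi^{-1}$ and use $\Phi-\hat\Phi=\hat\Phi U$ in the proof of Theorem \ref{thm:upper}. The lower bounds involve only $\psi_1=\phi_1$, see \eqref{eq:first}.
\end{proof}

\end{document}
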